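# The Time–Utilization Tradeoff of Tiered Gradient Codes with I.I.D. Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tiered gradient codes launch servers in stages and choose later tasks after seeing which servers have finished. Their purpose is to reduce the completion time $T$ and the server utilization cost $C$. This paper gives limits on both for i.i.d. service times, with converses that hold for every exact code and every adaptive launching rule.

First, suppose that time is slotted, all tasks have size $1/K$ for an integer $K$, tasks can be cancelled, and the number of servers is not capped. For every service law, deadline $t$, price $\lambda$ and number of tiers, the optimum of $\mathbb E[e^{-\lambda C}\mathbf 1\{T\le t\}]$ is exactly the $K$th power of the optimum for one task. Uncoded replication on a fixed timetable achieves this value.

Second, suppose that there are $n$ servers, the data are finely divisible, tasks run until they or the job finish, and service time scales with task size. Assume a positive minimum slowdown, some finite moment, and a tail no lighter than exponential. For each fixed number $L$ of tiers, we determine the asymptotic region of $(n\mathbb E[T],\mathbb E[C])$ on the scale of the $L$-fold logarithm of $n$, with exact constants. Mean time $O(1/n)$ is achievable with $\log^* n$ tiers and requires $\log^* n-O(1)$ of them.

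## I. Introduction

In synchronous distributed gradient descent, a few slow servers can hold up an entire iteration. Gradient codes [2] address this by giving servers overlapping sets of data. Sasi, Lalitha, Aggarwal and Rajan [1] proposed starting only some servers at first, and assigning tasks to the rest once the first $c$ results have arrived. Their tiered codes have smaller tasks, and their simulations show gains in both completion time and utilization. They also point out that the effect of the delay on completion time is not obvious in advance.

The question behind that work is how much can be gained, and which designs gain it. A designer may overlap tasks arbitrarily, repartition the missing data in each tier, and time each launch using everything observed so far. To our knowledge, no converse on time and utilization covers all of these choices.

Consider tasks containing one third of the data. Each server answers after one slot with probability $1/2$, and otherwise never answers. The job earns one unit if it finishes within two slots, and every slot of server time multiplies the reward by $0.9$. The best one-tier design earns about $0.260$. Now split the data into three blocks and launch one copy of each. After one slot, replace each unfinished copy by three new ones. This earns about $0.400$. We prove that no code with this task size earns more, whatever its overlaps, messages or adaptive decisions.

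The key contributions are as follows.

- **An exact product formula (Theorem 1).** For slotted time and a common task size $1/K$, uncoded replication on a fixed timetable is optimal for $\mathbb E[e^{-\lambda C}\mathbf 1\{T\le t\}]$. This holds for every service law and every $K$. If the probability of missing the deadline is small, replication also nearly matches the mean cost of any code, with a modest increase in that probability (Corollary 1).
- **The asymptotic tradeoff (Theorem 2).** Under the assumptions in the abstract, the least mean completion time with $n$ servers and $L$ tiers is asymptotic to $\ln^{(L)}n/(\theta n)$, for an explicit constant $\theta$. One delayed launch therefore improves on the best one-tier code by a factor asymptotic to $\ln n/\ln\ln n$. We find the whole time–utilization region on this scale, and a sharp $\log^*$ law for tasks of fixed size.

These results concern random service times. They do not address the worst-case guarantee of [1], under which any $k$ results must suffice.

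**Notation:** The samples are indexed by $[d]=\{1,\dots,d\}$. The size $|A|$ of $A\subseteq[d]$ is the fraction of samples that it contains. We write $\ell_0=n$ and $\ell_i=\ln\ell_{i-1}=\ln^{(i)}n$. The number of logarithms needed to bring $z$ down to at most $1$ is $\log^*z$.

## II. Related Work

Gradient codes were introduced in [2]. Coverage arguments explain the logarithmic overhead of one-tier schemes under random stragglers [9], [10]. Behrouzi-Far and Soljanin [8] show that balanced disjoint batches outperform certain overlapping assignments when all servers start together. Feedback has also been used to adapt the communication [16] or computation [17] of a gradient code.

Delayed replication is used in MapReduce [3]. Wang, Joshi and Wornell [4] show that static timetables suffice for a single task. They also show that scheduling several tasks separately can be suboptimal for mean time and mean cost. In [5] they analyze a single fork with a fixed replication factor, obtaining logarithmic latency for shifted exponential service and polynomial latency for Pareto service. Multi-fork policies are evaluated in [7]. Delayed replication and erasure coding are compared in [6]. The erasure-coded model lets any $K$ tasks of size $1/K$ finish the job, which is possible for linear computations but not for general gradients.

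Our proofs use several earlier ideas. Finner's inequality [11] handles non-adaptive assignments, and its use for tail bounds is as in [12]. The proof of Theorem 1 lets one coordinate simulate the others under a reweighted law, a device familiar from parallel repetition [13]. Constructions whose redundancy grows as a tower, and the resulting $\log^*$ bounds, are familiar from parallel load balancing [14], [15].

## III. Review of Gradient Codes

### A. Distributed Gradient Computation

Sample $y$ has a partial gradient $g_y$, and the master must output $\sum_y g_y$ exactly. The vectors $g_y$ are arbitrary. A server receives a task $A\subseteq[d]$, computes $(g_y)_{y\in A}$, and sends a message when it finishes. Our converses allow any messages. Our constructions send only $\sum_{y\in A}g_y$.

### B. Fractional Repetition Codes

The fractional repetition code [2] splits the data into $K$ equal blocks and gives each block to $r$ servers. We compare it with other codes using the following result.

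**Lemma 1 (Finner [11]).** Let $(\xi_j)$ be finitely many independent random variables. For each $y$, let $f_y\ge0$ depend only on $(\xi_j)_{j\in N_y}$, and let $a_y>0$. If $\sum_{y:\,j\in N_y}a_y\le1$ for every $j$, then
$$\mathbb E\prod_y f_y^{a_y}\le\prod_y(\mathbb E f_y)^{a_y}.$$

Suppose that $rK$ tasks of size $1/K$ start together, and each misses a deadline independently with probability $p\in(0,1)$. Let sample $y$ lie in $r_y$ tasks. Take $a_y=K/d$, and let $f_y$ indicate that one of those tasks finishes. The probability that all samples are covered is then at most
$$\prod_y(1-p^{r_y})^{K/d}\le(1-p^r)^K,$$
because $\ln(1-p^s)$ is concave in $s$. Fractional repetition attains this bound.

This argument does not extend directly to tiered codes, where the tasks containing $y$ depend on the service times of other tasks.

## IV. Tiered Gradient Code Framework

### A. Policies

A *policy* decides when to launch fresh servers, what tasks to give them, and how to encode and decode. It may use its past observations and private randomness. Each server is used once, and an unfinished task returns nothing. A *tier* is a finite set of servers launched at one instant. The codes of [1] have two tiers.

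The completion time $T$ is the time at which the master outputs the gradient. The cost $C$ is the total running time of all servers, plus a charge $\rho\ge0$ per launch. For $\rho=0$ this is the server utilization cost of [1].

**Claim 1 (Covering Condition).** At time $T$, every sample belongs to a finished task.

*Proof.* Otherwise, changing the partial gradient of an uncovered sample would change the sum without changing anything the master has seen. ∎

The converses use no other property of decoding. In proving them we fix the partial gradients, so that the messages are determined by the history of the run.

### B. Service Time Models

Servers are independent and statistically identical in each of the following models.

1. **Slotted model.** All tasks have the same size $\mu$. Service times have an arbitrary law on $\{1,2,\dots\}\cup\{\infty\}$, measured in slots of any chosen length. Tasks may be launched or cancelled at slot boundaries. The number of servers is not capped.
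2. **Proportional model.** Time is continuous, and a task of size $w$ takes time $wX$. Sizes are unrestricted and may differ between tasks. There are $n$ servers, $d\ge n^2$, and $\rho=0$. As in [1], a server runs until its task or the job finishes.
3. **Unit model.** Time is continuous. All tasks have size $1/K$, where $K$ divides $d$, and take time $X$. Cancellation is allowed.

## V. Optimal Tiered Codes for a Common Task Size

This section uses the slotted model, with an integer deadline $t$ and a price $\lambda\ge0$.

A *timetable* $\sigma$ is a finite list of copies of one task, each with a launch time and a cancellation time in $\{0,\dots,t\}$. It is followed until the first copy finishes, at which point all copies stop. Let $T_\sigma$ be that time, with $T_\sigma=\infty$ if no copy finishes, and let $C_\sigma$ be the cost. Define
$$v(\sigma)=\mathbb E\big[e^{-\lambda C_\sigma}\mathbf 1\{T_\sigma\le t\}\big].$$

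**Theorem 1.** Consider the slotted model with any service law, and let $L\in\{1,2,\dots,\infty\}$.

1. For every policy with at most $L$ tiers, there is a timetable $\sigma$ with at most $L$ launch times such that
$$\mathbb E\big[e^{-\lambda C}\mathbf 1\{T\le t\}\big]\le v(\sigma)^{1/\mu}.$$
2. If $K=1/\mu$ is an integer, uncoded replication achieves $v(\sigma)^K$ for every $\sigma$. Consequently,
$$\sup_{\text{policies}}\mathbb E\big[e^{-\lambda C}\mathbf 1\{T\le t\}\big]=\Big(\sup_\sigma v(\sigma)\Big)^K,$$
where both suprema are restricted to at most $L$ launch times.

We prove line 2 in Section V-A and line 1 in Section V-B. Section V-C gives a consequence for mean cost.

### A. Replication on a Timetable

**Construction 1.** Split the data into $K$ equal blocks, and follow $\sigma$ separately on each block. Each server sends its block sum. The master adds one result from each block.

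All launches occur at launch times of $\sigma$. The blocks are independent, their costs add, and the job meets the deadline exactly when every block does. The value is therefore $v(\sigma)^K$. Together with line 1, this proves line 2.

### B. Converse for Adaptive Codes

*Proof of Theorem 1, line 1.* Put $W=e^{-\lambda C}\mathbf 1\{T\le t\}$ and $V=\mathbb EW$. We may assume $V>0$. Some value of the private randomness gives conditional mean at least $V$, so we may also assume that the policy is deterministic. Stop it at time $t$.

**Step 1: The decision tree.** In each slot, examine the running tasks one at a time. For a task in its $a$th slot, toss a coin that says "finished" with probability $\Pr(S=a\mid S\ge a)$, where $S$ is a service time. These coins generate the correct law of the run.

A run is thus a path to a leaf $\pi$ of a finite tree, in which we keep only branches of positive probability. Each internal node $u$ tosses a coin for one task $A(u)$. Let $P$ be the law of the leaf, and let $P_u$ be the law of the coin at $u$.

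**Step 2: One law for each sample.** Define a probability law on the leaves by
$$P^*(\pi)=P(\pi)W(\pi)/V. \tag{1}$$
Let $P_u^*$ be its conditional law for the coin at $u$. If $P^*$ never reaches $u$, put $P_u^*=P_u$.

For each sample $y$, let $P^y$ be the law that uses

- the true coin $P_u$ when $y\in A(u)$;
- the reweighted coin $P_u^*$ when $y\notin A(u)$.

At every node, exactly a fraction $\mu$ of the samples use the true coin. Multiplying along the path to a leaf with $W(\pi)>0$ gives
$$\prod_{y}P^y(\pi)^{1/d}=P(\pi)^\mu P^*(\pi)^{1-\mu}. \tag{2}$$

**Step 3: Some sample has a large reward.** Let $C_y$ be the total cost of the tasks containing $y$, and put
$$W_y=e^{-\lambda C_y}\mathbf 1\{y\text{ is covered by time }t\}.$$
Every task has size $\mu$, so $\frac1d\sum_yC_y=\mu C$. By Claim 1, whenever $W(\pi)>0$,
$$\prod_yW_y(\pi)^{1/d}=W(\pi)^\mu. \tag{3}$$
Apply the arithmetic–geometric mean inequality at each such leaf. Equations (1)–(3) give
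$$
\begin{aligned}
\frac1d\sum_y\mathbb E_{P^y}W_y
&\ge\sum_{\pi:\,W(\pi)>0}\ \prod_y\big(P^y(\pi)W_y(\pi)\big)^{1/d}\\
&=\sum_{\pi:\,W(\pi)>0}\big(P(\pi)W(\pi)\big)^\mu P^*(\pi)^{1-\mu}\\
&=V^\mu\sum_\pi P^*(\pi)=V^\mu .
\end{aligned}
$$
Fix a sample $y$ with $\mathbb E_{P^y}W_y\ge V^\mu$.

**Step 4: Extracting a timetable.** To generate $P^y$, draw in advance an independent coin with law $P_u^*$ for each node with $y\notin A(u)$. Fix an outcome of these coins for which the conditional mean of $W_y$ is at least $V^\mu$. The remaining coins belong to tasks containing $y$, and they have their true laws.

Follow the path on which all the remaining coins say "not finished". If this becomes impossible in some slot, because a task is certain to finish, end with that slot. Let $\sigma$ list the launch and cancellation times of the tasks containing $y$ along this path. It has at most $L$ launch times, since it comes from one path of the policy.

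The actual run agrees with this path until a task containing $y$ first finishes. Hence $y$ is covered at time $T_\sigma$, and $C_y\ge C_\sigma$. It follows that $v(\sigma)\ge V^\mu$. ∎

**Remark 1.** The proof also allows a penalty for missing data. Let $T_y$ be the time at which $y$ is covered, or $\infty$ if it is not covered by time $t$. For any nondecreasing $\phi$ with values in $[0,\infty]$, replace $\mathbf 1\{T\le t\}$ by $\exp(-\frac1{\mu d}\sum_y\phi(T_y))$, and replace $\mathbf 1\{T_\sigma\le t\}$ by $e^{-\phi(T_\sigma)}$. Equation (3) holds with the corresponding $W_y$, and the rest of the proof is unchanged.

### C. Mean Cost Under a Deadline

**Corollary 1.** In the slotted model, let $K=1/\mu$ be an integer. Let $0<\gamma\le1/10$, $0<\eta\le\gamma^2$ and $b>0$. Suppose that a policy with at most $L$ tiers has
$$\Pr(T>t)\le\eta,\qquad \mathbb EC\le b.$$
Then some instance of Construction 1, with at most $L$ tiers and stopped at the deadline, has
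$$\Pr(T>t)\le2\eta/\gamma^2,\qquad \mathbb EC\le(1+4\gamma)b.$$

*Proof.* Take $\lambda=\eta/(\gamma b)$. Then
$$1-V\le\eta+\lambda b=(1+\gamma)\lambda b\le1.1\gamma.$$
Theorem 1 gives a timetable $\sigma$ with
$$K(1-v(\sigma))\le-\ln V\le\frac{(1+\gamma)\lambda b}{1-1.1\gamma}.$$
Let $Z=\lambda C_\sigma$ if $T_\sigma\le t$, and let $Z=\infty$ otherwise, so that $v(\sigma)=\mathbb Ee^{-Z}$. Since $1-e^{-z}\ge\min(z,\gamma)/(1+\gamma)$,
$$K\,\mathbb E\min(Z,\gamma)\le\frac{(1+\gamma)^2}{1-1.1\gamma}\,\lambda b\le(1+4\gamma)\lambda b. \tag{4}$$

Until a copy finishes, the accumulated cost of $\sigma$ is a deterministic function of time. Cut the timetable off just before the first slot that would take this cost above $\gamma/\lambda$. The shortened timetable costs at most $\min(Z,\gamma)/\lambda$, and it fails only if $Z>\gamma$.

Use it on all $K$ blocks. By (4), the mean cost is at most $(1+4\gamma)b$. By Markov's inequality and a union bound, the failure probability is at most $(1+4\gamma)\lambda b/\gamma\le2\eta/\gamma^2$. ∎

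**Remark 2.** Let $\eta\to0$ and take $\gamma=1/\ln(1/\eta)$. Replication then has mean cost at most $(1+o(1))b$ and failure probability at most $\eta^{1-o(1)}$. These bounds are uniform in the service law, the deadline, $K$ and $L$.

## VI. Tiered Gradient Codes for Large Clusters

We now turn to mean completion time. Define
$$\Lambda(x)=-\ln\Pr(X>x),\qquad m(x)=\mathbb E\min(X,x).$$
Throughout this section we assume that
$$x_0:=\operatorname{ess\,inf}X>0,\qquad \theta:=\sup_{x>0}\frac{\Lambda(x)}x<\infty,\qquad \mathbb EX^\zeta<\infty\ \text{ for some }\zeta>0. \tag{5}$$
Pareto laws and exponential laws with a positive shift satisfy (5). Let $\mathcal R$ be the closed convex hull of
$$\left\{(a,b):\ a\ge\frac{x}{\Lambda(x)}\ \text{ and }\ b\ge\frac{m(x)}{\Lambda(x)}\ \text{ for some }x\text{ with }\Lambda(x)>0\right\}.$$

**Theorem 2.** Fix a law of $X$ satisfying (5).

1. In the proportional model, fix $L\ge1$. There are policies with at most $L$ tiers satisfying
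$$\limsup_{n\to\infty}\frac{n\,\mathbb ET}{\ell_L}\le a,\qquad\limsup_{n\to\infty}\frac{\mathbb EC}{\ell_L}\le b$$
if and only if $(a,b)\in\mathcal R$. In particular, the optimal mean completion time is $(1+o(1))\,\ell_L/(\theta n)$.
2. In the proportional model, $T\ge x_0/n$ always. With at most $\log^*n$ tiers, one can achieve $\mathbb ET=O(1/n)$ and $\mathbb EC=O(1)$. Any sequence of policies with $\mathbb ET=O(1/n)$ needs at least $\log^*n-O(1)$ tiers.
3. In the unit model, fix $\kappa>1$, and allow any number of tiers but at most $\kappa K$ servers on average. As $K\to\infty$, the optimal mean completion time is $(1+o(1))\,x_0\log^*K$.

All the upper bounds are achieved by uncoded replication.

Sections VI-A and VI-B prove the converses. Section VI-C gives the constructions.

### A. The Uncovered Data After Each Round

Say that a policy has $L$ *rounds* if its tasks fall into $L$ successive groups with the following property. The tasks and launch times of a group are determined by the private randomness and the service times of earlier groups. We allow this to include service times that the master has not yet observed. Tiers are one example of rounds.

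Fix a deadline $t$. For task $j$, let $w_j$ be its size and $s_j$ its launch time. Let $e^{-h_j}$ be the probability, given these quantities, that it would not finish by time $t$ if left running.

**Lemma 2.** Suppose that a policy has $L$ rounds, and that $h_j=0$ whenever $w_j>\omega$. For $H>0$, define
$$z_0=1,\qquad z_i=2z_{i-1}e^{Hz_{i-1}}.$$
Then
$$\Pr\Big(T\le t,\ \sum_jw_jh_j\le H\Big)\le L\exp\Big(-\frac1{4\omega z_L}\Big). \tag{6}$$
Moreover,
$$\log^*z_L\le L+\log^*(2H+2). \tag{7}$$

*Proof.* Let $U_i$ be the set of samples that belong to no task of rounds $1,\dots,i$ that would finish by time $t$. Thus $U_0=[d]$.

Condition on the private randomness and the service times of the first $i-1$ rounds. Suppose that $|U_{i-1}|\ge1/z_{i-1}$, and that the tasks $A_j$ of round $i$ satisfy $\sum w_jh_j\le H$. A sample $y\in U_{i-1}$ remains in $U_i$ with probability
$$q_y=\exp\Big(-\sum_{j\text{ in round }i,\ y\in A_j}h_j\Big).$$
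By Jensen's inequality,
$$\frac1d\sum_{y\in U_{i-1}}q_y\ge|U_{i-1}|\,e^{-H/|U_{i-1}|}\ge\frac2{z_i}.$$

Discard the tasks larger than $\omega$, since they cannot finish. Apply Lemma 1 with $f_y=e^{-\mathbf 1\{y\in U_i\}}$ and $a_y=1/(\omega d)$. This gives
$$\mathbb Ee^{-|U_i|/\omega}\le\prod_{y\in U_{i-1}}\big(1-(1-e^{-1})q_y\big)^{1/(\omega d)}\le\exp\Big(-\frac{2(1-e^{-1})}{\omega z_i}\Big).$$
Since $1-2/e>1/4$, Markov's inequality bounds the conditional probability of $|U_i|<1/z_i$ by $\exp(-1/(4\omega z_i))$.

On the event in (6), Claim 1 gives $U_L=\emptyset$. There is therefore a first $i$ with $|U_i|<1/z_i$. Summing over $i$ proves (6).

For (7), put $\tilde z_i=2(H+1)z_i$. Two applications of $2s\le e^s$ give
$$\tilde z_i\le2(H+1)e^{\tilde z_{i-1}/2}\le e^{\tilde z_{i-1}}.$$
Each round therefore increases $\log^*\tilde z_i$ by at most one. ∎

In the proportional model, $h_j=\Lambda((t-s_j)^+/w_j)$, and we can take $\omega=t/x_0$.

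### B. Converses

*Line 1.* Write $\ell=\ell_L$. Suppose that $\alpha>0$ and $\beta\ge0$ satisfy
$$\Lambda(x)\le\alpha x+\beta m(x)\qquad\text{for all }x\ge0. \tag{8}$$
We show that, for each $\epsilon\in(0,1/3)$ and uniformly over policies,
$$\Pr\big(\alpha nT+\beta C\le(1-3\epsilon)\ell\big)\to0. \tag{9}$$

Put $\delta=\epsilon\ell/((\alpha+\beta)n)$. On the event in (9), $T\in(t-\delta,t]$ for one of $O(1)$ multiples $t$ of $\delta$, each of which is $O(\ell/n)$. It suffices to treat one such $t$.

Order the tasks by launch time. Let $S_j$ be the service time of task $j$, and put $Y_j=\min(S_j,(t-s_j)^+)$. Let $\bar Y_j$ be its conditional mean, given the private randomness and the service times of the preceding tasks. Multiplying (8) by $w_j$ gives
$$w_jh_j\le\alpha t+\beta\bar Y_j.$$
The sum $M=\sum_j(\bar Y_j-Y_j)$ has at most $n$ martingale differences, each bounded by $t$. Hence $\mathbb EM^2\le nt^2=O(\ell^2/n)$, and $\Pr(\beta M>\epsilon\ell)\to0$.

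On the event under consideration, $\sum_jY_j\le C+n\delta$ and $t\le T+\delta$. If also $\beta M\le\epsilon\ell$, then
$$\sum_jw_jh_j\le\alpha nT+\beta C+(\alpha+\beta)n\delta+\beta M\le(1-\epsilon)\ell.$$

Apply Lemma 2 with $H=(1-\epsilon)\ell$. We claim that, for large $n$,
$$z_i\le\ell_{L-i}^{\,1-\epsilon/2}\qquad(1\le i\le L).$$
For $i=1$, this follows from $z_1=2\ell_{L-1}^{1-\epsilon}$. If it holds for some $i<L$, then $H\le\ln\ell_{L-i}$ gives
$$\ln z_{i+1}\le\ln2+(1+H)z_i=o(\ell_{L-i}),$$
which proves it for $i+1$. Thus $z_L\le n^{1-\epsilon/2}$, while $\omega=O(\ell/n)$. The bound (6) tends to zero, and (9) follows. Taking expectations and letting $\epsilon\to0$,
$$\liminf_{n\to\infty}\frac{\alpha n\,\mathbb ET+\beta\,\mathbb EC}{\ell}\ge1. \tag{10}$$

The set $\mathcal R$ is closed, convex and closed under increasing either coordinate. If $a,b\ge0$ and $(a,b)\notin\mathcal R$, a separating line therefore gives $\alpha,\beta\ge0$ that satisfy (8) and $\alpha a+\beta b<1$. Increasing $\alpha$ slightly makes it positive. Then (10) excludes $(a,b)$. The choice $(\alpha,\beta)=(\theta,0)$ gives the bound on time alone.

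*Line 2.* Some finished task has size at least $1/n$, so $T\ge x_0/n$.

Suppose that $\mathbb ET\le B/n$ for a constant $B$, and put $t=2B/n$. Then $\Pr(T\le t)\ge1/2$, and we always have $\sum_jw_jh_j\le n\theta t=2\theta B$. Take $H=2\theta B$ in (6) to obtain
$$z_L\ge\frac{nx_0}{8B\ln(2L)}.$$
If $L\le\log^*n$, the right side exceeds $\sqrt n$ for large $n$. Now (7) gives $L\ge\log^*n-O(1)$.

*Line 3.* Fix $\epsilon\in(0,1)$, put $t=(1-\epsilon)x_0\log^*K$, and stop all launches at time $t$. Group together the tasks launched in each interval $[(i-1)x_0,ix_0)$. No task finishes within its own interval, so these groups form $L=\lceil t/x_0\rceil$ rounds.

With probability at least $1-\epsilon$, the policy uses at most $\kappa K/\epsilon$ servers. In that case,
$$\sum_jw_jh_j\le H:=\kappa\theta t/\epsilon.$$
By (7), $\log^*z_L\le(1-\epsilon+o(1))\log^*K$. Hence $z_L\le\sqrt K$ for large $K$. Applying (6) with $\omega=1/K$ gives $\Pr(T\le t)\le\epsilon+o(1)$. Thus $\mathbb ET\ge(1-\epsilon-o(1))t$, and $\epsilon$ was arbitrary. ∎

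### C. Constructions

Fix $x$ with $p=\Pr(X>x)<1$. The following estimate controls the last tier.

**Lemma 3.** Let $R$ be the maximum of $Q$ independent variables, each distributed as the minimum of $r$ independent copies of $X$. For $r\ge r^*:=\lceil2/\zeta\rceil$, we have $\mathbb E(R-x)^+=O(Qp^r)$. The constant depends only on $x$ and the law of $X$.

*Proof.* A union bound gives
$$\mathbb E(R-x)^+\le Q\int_x^\infty\Pr(X>s)^r\,ds\le Qp^{r-r^*}\int_0^\infty\Pr(X>s)^{r^*}ds.$$
The last integral is finite because $\Pr(X>s)=O(s^{-\zeta})$. ∎

**Construction 2 (Proportional model).** Choose server budgets $n_i$ with $\sum_{i=1}^L n_i\le n$, and replication factors $r_i$. Put $Q_i=\lfloor n_i/r_i\rfloor$ and $U_0=[d]$. In tier $i$, do the following.

1. Split $U_{i-1}$ into $Q_i$ blocks, each of size at most $b_i=|U_{i-1}|/Q_i+1/d$.
2. Give each nonempty block to $r_i$ fresh servers.
3. If $i<L$, wait for time $xb_i$, and let $U_i$ be the union of the unfinished blocks. In the last tier, wait until all blocks finish.

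The master keeps one result from each block that finishes within its own tier. These blocks partition the data, so their results add up to the gradient.

Set $r_0=0$. Each block in tier $i<L$ fails with probability at most $p^{r_i}$, so $\mathbb E|U_i|\le p^{r_i}$. If $r_L\ge r^*$, Lemma 3 shows that the duration $D_i$ of tier $i$ satisfies
$$\mathbb ED_i\le\big(x+O(np^{r_L})\big)\Big(\frac{p^{r_{i-1}}}{Q_i}+\frac1d\Big). \tag{11}$$

*Achievability of line 1.* Fix $\epsilon\in(0,1)$. Take
$$n_1=\lfloor(1-\epsilon)n\rfloor,\qquad n_i=\lfloor\epsilon n/L\rfloor\quad(i\ge2),\qquad r_i=\Big\lceil\frac{(1+\epsilon)\ell_{L-i+1}}{\Lambda(x)}\Big\rceil.$$
Then $p^{r_i}\le\ell_{L-i}^{-1-\epsilon}$, and in particular $np^{r_L}\le n^{-\epsilon}$. For $i\ge2$, (11) gives
$$\mathbb ED_i=O\big(\ell_{L-i+1}^{-\epsilon}/n+1/d\big)=o(1/n).$$
Put $t_1=xb_1$. It follows that $\mathbb E(T-t_1)^+=o(1/n)$ when $L\ge2$. When $L=1$, Lemma 3 gives the same conclusion, since $b_1np^{r_1}=O(n^{-1-\epsilon}\ln n)$.

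Before time $t_1$, each first-tier server runs for at most $b_1m(x)$ on average. After time $t_1$, all the servers together run for at most $n(T-t_1)^+$. Therefore
$$n\,\mathbb ET\le(1+o(1))\frac{xr_1}{1-\epsilon},\qquad\mathbb EC\le(1+o(1))\,r_1m(x).$$

The set of achievable pairs is closed, by a diagonal argument. Letting $\epsilon\to0$ shows that it contains $(x/\Lambda(x),\,m(x)/\Lambda(x))$. It is also convex, since the master can choose randomly between policies. Hence it contains $\mathcal R$. ∎

For lines 2 and 3, we use replication factors that grow as a tower. Write $\psi_i=r_i\Lambda(x)/4$. Choose $r_1$ so that $\psi_1\ge\max\{1,\ln(4/\Lambda(x))\}$, and set
$$r_{i+1}=\lceil p^{-r_i/2}\rceil.$$
Then $\psi_{i+1}\ge(\Lambda(x)/4)e^{2\psi_i}\ge e^{\psi_i}$. In particular $\psi_i\ge i$, and
$$r_{i+1}p^{r_i}\le2e^{-2\psi_i}\le2e^{-2i}. \tag{12}$$
For $N\ge3$, let $L(N)$ be the first index with $\psi_{L(N)}\ge\ln N$. Then
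$$L(N)\le\log^*N,\qquad Np^{r_{L(N)}}\le N^{-3}. \tag{13}$$

*Achievability of line 2.* Use Construction 2 with $L=L(n)$ and $n_i=\lfloor n2^{-i}\rfloor$. Lower the last replication factor to $\lceil4\ln n/\Lambda(x)\rceil$. This preserves (12) and (13), and makes every $r_i$ at most $O(\ln n)$.

For large $n$, we have $Q_i\ge n2^{-i}/(4r_i)$. By (11) and (12),
$$n\,\mathbb ET=O\Big(r_1+\sum_{i\ge1}2^ie^{-2i}+\frac{Ln}d\Big)=O(1).$$
Finally, $C\le nT$. ∎

**Construction 3 (Unit model).** Split the data into $K$ blocks, and launch one copy of each at time zero. For $i=1,\dots,L(K)$, launch $r_i$ more copies of every unfinished block at time $t_0+(i-1)x$. Let the copies run until their block finishes.

*Achievability of line 3.* By (12), the mean number of copies of a block is at most
$$1+\Pr(X>t_0)\Big(r_1+\sum_{i\ge1}2e^{-2i}\Big).$$
This is at most $\kappa$ for a sufficiently large constant $t_0$, independent of $K$. Lemma 3 and (13) give
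$$\mathbb ET\le t_0+x\log^*K+o(1).$$
Since $x$ can be any number greater than $x_0$, this completes the proof of Theorem 2. ∎

## VII. Numerical Evaluations

This section evaluates the formulas above. No simulation is involved.

**The example of Section I.** Here $e^{-\lambda}=0.9$ and $\rho=0$. A copy that has failed once should be cancelled. Launching $r$ copies and then $r'$ replacements gives
$$v=0.9^r\Big(1-2^{-r}+2^{-r}\,0.9^{r'}(1-2^{-r'})\Big).$$
The maximum is about $0.7370$, at $(r,r')=(1,3)$. With one launch time it is about $0.6379$, using three copies. By Theorem 1, the cubes of these numbers are the optima over all codes with task size $1/3$.

**Shifted exponential service.** Let $X$ be $x_0$ plus an exponential variable of rate $\nu$. Then $\theta=\nu$, and $m$ is bounded. Letting $x\to\infty$ gives
$$\mathcal R=[1/\nu,\infty)\times[0,\infty).$$
On the scale $\ell_L$, time and utilization can be minimized together.

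**Pareto service.** For the law $\Pr(X>x)=x^{-3/2}$, $x\ge1$, used in [1], we have $\Lambda(x)=\frac32\ln x$ and $m(x)=3-2/\sqrt x$. Some generating points of $\mathcal R$ are listed below.

| $x$ | $e$ | $e^2$ | $e^3$ | $e^4$ |
|---|---|---|---|---|
| $n\,\mathbb ET/\ell_L$ | 1.812 | 2.463 | 4.463 | 9.100 |
| $\mathbb EC/\ell_L$ | 1.191 | 0.755 | 0.567 | 0.455 |

The first column has the least possible time, $2e/3$. The other columns trade time for utilization.

Theorem 2 is asymptotic, and its lower-order terms can matter at practical sizes. For example, $\ell_2$ is only about $2.2$ when $n=10^4$. Theorem 1 has no such error terms.

## VIII. Conclusions

This paper gives converses for adaptive gradient coding with i.i.d. service times and matches them by uncoded replication. The match is exact for the discounted deadline criterion in the slotted model, when the task size is the reciprocal of an integer. Under (5), it is asymptotically exact for mean time and mean utilization in the proportional model, where each additional tier applies one more logarithm to the overhead. In these settings, delayed launching accounts for the optimal performance, and coding adds nothing to it.

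We have not determined the exact region of mean time and mean cost at finite size, or the exact optimum of the deadline criterion under a hard cap on the number of servers. Correlated service times and servers that return partial results also remain to be studied.
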